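# The spectrum of control energies in random temporal networks and a second phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural controllability tells us which states of a temporal network can be reached, but not at what cost. We determine this cost for the uncorrelated model of Pósfai and Hövel. The model has discrete-time linear dynamics on $N$ nodes, independent snapshots with mixed Poisson (for example scale-free) degrees of mean $c>1$, a single input, and a control time proportional to $N$. We assume that the link weights are independent copies of a variable $\xi$ with bounded density and finite variance. We express the exponential rates of the bulk control energies through the growth rates of products of snapshots, and we prove that a weighted count of independent paths gives the same rates. Controlling a finite fraction of the network with subexponential energy is impossible for $c<c^*$ and possible for $c>c^*$, where $c^*=1/\min_{0\le p\le2}\mathbb E|\xi|^p$. This threshold does not depend on the shape of the degree distribution. If the minimum is attained inside the interval, the affordable fraction vanishes faster than any power of $c-c^*$. Finally, making the hidden degree parameters more heterogeneous in the convex order cannot raise the controllable fraction or lower the exponential rate of the geometric mean energy.

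## I. Introduction

To steer a complex system we need to know whether a target state can be reached and how strong a signal this takes. Structural controllability answers the first question from the wiring alone [1, 2]. Pósfai and Hövel extended it to networks whose links change in time, showing that the controllable dimension is the maximum number of independent time-respecting paths [3]. For random temporal networks they predicted that one input controls a finite fraction of the nodes once the mean degree exceeds one, and they observed that hubs make control harder.

For static networks the second question is known to change the picture: a controllable system may need so much energy that control fails in practice [4–7]. For temporal networks, Li et al. compared the energy with that of static networks and studied how it scales with the duration of the snapshots [8]. We know of no earlier determination of the energy spectrum of a large sparse temporal network, or of a criterion for when its giant controllable subspace can be used.

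In this paper we obtain both for the model of Ref. [3] with independent, continuously distributed weights. A small example shows what is at stake. A signal sent along $L$ links of weight $1/2$ reaches its destination, but moving that node by one unit costs energy $4^L$. A single input that controls a finite fraction of the network must use paths of length of order $N$. Branching offers each signal exponentially many routes, which may make up for the attenuation. However, of order $N$ signals travel at once, so they compete for the good routes and may cancel each other.

## II. Control energy of temporal networks

We consider the dynamics
$$x(t+1)=\mathbf A(t)x(t)+e_vu(t),\qquad x(0)=0,$$
where $A_{ji}(t)$ is the total weight of the links from $i$ to $j$ at time $t$, and $v$ is a fixed input node. As in Ref. [3], the signal $u$ may depend on the whole sequence of snapshots. The *layered network* has a node $(i,t)$ for each $i$ and $t$, and the links of snapshot $t$ join layer $t$ to layer $t+1$. The nodes $(v,t)$ are the *intervention points*. Paths are *independent* if they share no node of the layered network.

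Put $\mathbf M_{s,t}=\mathbf A(t-1)\cdots\mathbf A(s)$. Then $x(T)=\mathbf Cu$, where $\mathbf C$ has columns $\mathbf M_{s,T}e_v$ for $1\le s\le T$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\mathbf C$. The $k$th *control energy*
$$\mathcal E_k=\sigma_k^{-2}$$
is the smallest budget for $\sum_tu(t)^2$ with which we can reach the unit ball of some $k$-dimensional subspace. We write $N_{\mathcal E}=\#\{k:\mathcal E_k\le\mathcal E\}$ for the number of directions affordable with budget $\mathcal E$.

*Note:* Controlling nodes instead of directions makes no difference on the exponential scale. The budget needed for the best set of $k$ nodes is at least $\mathcal E_k$, by interlacing. It is at most $N^2\mathcal E_k$, because in the matrix of the top $k$ left singular vectors the $k\times k$ submatrix of largest absolute determinant has an inverse of norm at most $N$, by Cramer's rule.

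We compare the energies with the weighted path count
$$W_k=\sum_{\mathcal P}\prod_{e\in\mathcal P}\xi_e^2 .$$
Here $\xi_e$ is the weight of link $e$, and $\mathcal P$ runs over the families of $k$ independent paths from intervention points in layers $1,\dots,T$ to layer $T$. The independent path theorem of Ref. [3] says that, for generic weights, $\mathcal E_k<\infty$ exactly when $W_k>0$.

## III. Analytical results for model networks

We use the hidden parameter model of Ref. [3], with a Poisson number of links. The following assumptions hold throughout.

1. For each $N$ we are given lists $(a_i)$ and $(b_i)$ of $N$ nonnegative numbers, each with average one. Their empirical distributions converge to the laws of variables $a$ and $b$ of mean one.
2. The snapshots are independent. In each, both lists are shuffled uniformly and independently. The numbers of links $i\to j$ are then independent Poisson variables with means $ca_ib_j/N$, where $c>1$ is fixed. No self-interactions are added.
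3. The link weights are independent copies of a real variable $\xi$ with bounded density and $\mathbb E\xi^2<\infty$.
4. The control time is $T=\lceil\tau N\rceil$, with $\tau>0$ fixed.

The choice $a=b=1$ gives Erdős–Rényi snapshots, and Pareto laws give scale-free snapshots with any exponent above two. Let $S$ be the positive root of $1-S=\mathbb Ee^{-caS}$. This is the survival probability $S_{\rm out}$ of Ref. [3]. Define $S_{\rm in}$ in the same way from $b$.

For fixed $L$, the singular value distribution of $\mathbf M_{0,L}$ converges to a law $\nu_L$, which is determined by the local tree structure of the network. Let $q_L$ be its decreasing, right-continuous quantile function, and set
$$\Lambda_L(\alpha)=\int_0^\alpha\log q_L(z)\,dz,\qquad \Lambda(\alpha)=\lim_{L\to\infty}\frac{\Lambda_L(\alpha)}L,\qquad \kappa=\sup\{\alpha\le 1:\Lambda(\alpha)>-\infty\}.$$
We show in the Supplementary Information that the limit exists and is concave, and that $\kappa>0$. The *growth rate* $\lambda(\alpha)$ is the right derivative of $\Lambda$ on $[0,\kappa)$. We write $\lambda^\pm=\max(\pm\lambda,0)$. These quantities do not involve the input, and $N\to\infty$ is taken first in their definition. The first theorem shows that they nevertheless govern control over times of order $N$.

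**Theorem 1 (energy spectrum).** *Under assumptions 1–4, put $n_{\rm C}=\min(S\tau,\kappa)$ and*
$$g(\alpha)=\Big(\tau-\frac\alpha S\Big)\lambda^+(\alpha)-\frac1S\int_0^\alpha\lambda^-(z)\,dz,\qquad \Phi(\alpha)=\int_0^\alpha g(z)\,dz. \tag{1}$$
*Let $0<\alpha<n_{\rm C}$ and $k=\lceil\alpha N\rceil$. The following limits hold in probability.*

*(a) $N^{-1}\operatorname{rank}\mathbf C\to n_{\rm C}$.*

*(b) $-(2N^2)^{-1}\log(\mathcal E_1\cdots\mathcal E_k)\to\Phi(\alpha)$. If $g$ is continuous at $\alpha$, then $-(2N)^{-1}\log\mathcal E_k\to g(\alpha)$.*

*(c) $N^{-2}\log(\mathcal E_1\cdots\mathcal E_kW_k)\to0$.*

Part (c) is a quantitative form of the independent path theorem: to leading order, the product of the $k$ lowest energies is the inverse of the total weight of $k$ independent paths.

Equation (1) describes a schedule. The input creates new directions at rate $S$. Those that the network amplifies are created as early as possible, and those that it attenuates as late as possible. The exponential cost of the latter does not depend on $\tau$, so a larger $\tau$ does not reduce it.

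We have no closed form for the whole function $\lambda$, but its largest value is explicit:
$$\lambda(0)=\lambda^*:=\inf_{0<p\le2}\frac{\log m(p)}p,\qquad m(p)=c\,\mathbb E|\xi|^p. \tag{2}$$
Hence $\lambda(0)>0$ if $c>c^*$ and $\lambda(0)<0$ if $c<c^*$, where
$$c^*=\frac1{\min_{0\le p\le2}\mathbb E|\xi|^p}.$$
Let $\alpha_>$ and $\alpha_\ge$ be the lengths of the intervals on which $\lambda>0$ and $\lambda\ge0$. They coincide unless $\lambda$ vanishes on an interval.

**Theorem 2 (energy transition).** *Under assumptions 1–4, let the budget satisfy $|\log\mathcal E|=o(N)$.*

*(a) With probability tending to one,*
$$\min(S\tau,\alpha_>)-o(1)\le N_{\mathcal E}/N\le\min(S\tau,\alpha_\ge)+o(1).$$

*(b) If $c>c^*$, then $\alpha_>>0$. If $c<c^*$, then $\alpha_\ge=0$.*

*(c) If $c<c^*$ and $\xi$ is symmetric, then $\mathbb EN_{\mathcal E}\le C(1+\log\mathcal E)$ for all $N$, $T$ and $\mathcal E\ge1$, with $C$ independent of these.*

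*(d) If the minimum defining $c^*$ is attained at some $p\in(0,2)$, there is a $K>0$ such that $\alpha_\ge\le\exp(-K/\sqrt{c-c^*})$ for all $c$ slightly above $c^*$.*

The structural condition $c>1$ is the case $p=0$ of the conditions $m(p)>1$. We have $c^*>1$ exactly when $\mathbb E\log|\xi|<0$. There is then a phase $1<c<c^*$ in which the giant controllable subspace exists, but every finite fraction of it costs exponential energy. For standard Gaussian weights the minimum is at $p\approx0.87$, so $c^*\approx1.26$ and part (d) applies.

The expression $\lambda^*$ is the free energy of a single directed polymer on a tree [9]. It appears, with random phases, in Cook and Derrida's study of the top Lyapunov exponent of sparse matrices [10]. Equation (2) shows that a positive density of directions can grow at nearly this rate simultaneously. Whole Lyapunov spectra are classical for dense isotropic matrices [11]. For the eigenvalues of a single sparse directed network, see Refs. [12, 13].

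The threshold does not depend on the shape of the degree distribution, and the last theorem shows in which direction that shape acts on the cost. We say that $\tilde a$ dominates $a$ in the convex order if $\mathbb Ef(\tilde a)\ge\mathbb Ef(a)$ for every convex $f$.

**Theorem 3 (hubs).** *Take two models satisfying assumptions 1–4 with the same $c$, $\xi$ and $\tau$. If $\tilde a$ dominates $a$ and $\tilde b$ dominates $b$ in the convex order, then $\tilde n_{\rm C}\le n_{\rm C}$, and $\tilde\Phi(\alpha)\le\Phi(\alpha)$ for all $\alpha<\tilde n_{\rm C}$.*

Thus Erdős–Rényi snapshots are optimal in this class, both for the controllable fraction and for the exponential rate of the geometric mean of the $k$ lowest energies. Lowering the exponent of a Pareto law cannot improve either quantity. For the controllable fraction, Ref. [3] observed this ordering in simulations and in an approximate calculation.

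## IV. Conclusions

For uncorrelated temporal networks with random weights, independent paths determine the cost of control as well as its possibility. Affordable control has its own phase transition, located by the mean degree and the fractional moments of the weights. The proofs use independent snapshots and continuously distributed weights. Temporal correlations, state retention, and a lower bound matching Theorem 2(d) are not treated here.

## V. Supplementary Information

The main difficulty is the lower bound on the singular values of $\mathbf C$. Every snapshot has a kernel of dimension of order $N$, and a lost direction is never recovered, so estimates for short time intervals cannot simply be multiplied. Section A treats short intervals. Section B constructs a potential that lets us combine intervals without joining their paths. Section C gives the connectivity needed to control this potential, and Section D proves the theorems.

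We write *w.h.p.* for probability tending to one, and *w.e.p.* for probability at least $1-e^{-\Omega(N)}$. An event that holds w.e.p. holds w.h.p. at all times $t\le T$ simultaneously. Snapshots are defined for all $t\in\mathbb Z$. The product of the $k$ largest singular values of $\mathbf M$ is written $\operatorname{vol}_k\mathbf M$, and it is submultiplicative. We use Lindström's lemma [14]: in an acyclic network, a minor of the matrix of path sums is the signed sum of the weights of the families of independent paths joining the corresponding nodes.

### A. Short time intervals

#### 1. Local structure

We collect standard properties of the model. The two lists are uniformly integrable. Hence the number of links of a snapshot that touch a given set of $\beta N$ nodes is dominated by a Poisson variable of mean $o_\beta(1)N$. A union bound gives the following.

*Sparsity:* For every $\epsilon>0$ there is a $\beta>0$ such that w.e.p. every set of at most $\beta N$ nodes touches at most $\epsilon N$ links of a snapshot.

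The *$D$-truncation* of a snapshot deletes the links with $|\xi|>D$, then the links leaving nodes of out-degree above $D$, and then the links entering nodes of remaining in-degree above $D$. By sparsity it deletes $o_D(1)N$ links w.e.p., and it changes the neighborhoods of any fixed radius of only $o_D(1)N$ nodes per layer.

The neighborhood of a uniform node converges to a random tree [15]. The descendants and the ancestors of the root form independent Galton–Watson trees with mixed Poisson offspring laws of parameters $ca$ and $cb$. Their survival probabilities are $S$ and $S_{\rm in}$.

A snapshot is a matrix with independent columns whose rows and columns are then permuted uniformly. Resampling a column or transposing two labels changes boundedly many links of the truncation. By the bounded differences inequality [16], layer averages of bounded local functions are therefore within any $\epsilon$ of their limits w.e.p. This holds first for the truncated network, and then for the original one.

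#### 2. Growth rates

**Lemma 1.** *Fix $L$.*

*(a) There is a law $\nu_L$, depending only on $c$ and the laws of $a,b,|\xi|$, such that w.e.p. the singular value distribution of $\mathbf M_{0,L}$ is within any given Lévy distance of $\nu_L$. This holds simultaneously for all changes of the signs of the weights.*

*(b) W.h.p. $N^{-1}\log\operatorname{vol}_{\lceil\alpha N\rceil}\mathbf M_{0,L}$ is below any given number greater than $\Lambda_L(\alpha)$. If $q_L(\alpha)>0$, it converges in probability to $\Lambda_L(\alpha)$, and*
$$\mathbb E\max_{\rm signs}\max_{k\le\alpha N}\big(N^{-1}\log\operatorname{vol}_k\mathbf M_{0,L}-\Lambda_L(k/N)\big)^+\to0 .$$

*(c) $q_L(z)^p\le m(p)^L/z$ for $0<p\le2$.*

*(d) The limit $\Lambda$ exists, equals $\inf_L\Lambda_L/L$, is concave, and satisfies $\Lambda(\alpha)\le\alpha\lambda^*$. On compact subsets of $[0,\kappa)$ it is continuous and the convergence is uniform.*

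*Proof:* (a) After truncation, $\mathbf M=\mathbf M_{0,L}$ has bounded norm, and the moments of $\mathbf M^{\top}\mathbf M$ are averages of bounded local functions. On a tree neighborhood these functions do not depend on the signs, which can be removed by changing the signs of the state variables. Truncation perturbs $\mathbf M$ by rank $o_D(1)N$, so we may let $D\to\infty$.

(b) Let $\Sigma_t$ be the sum of $|\xi_e|$ over snapshot $t$. It bounds the sum of the singular values of $\mathbf A(t)$. Thus, for all signs,
$$\log\operatorname{vol}_k\mathbf M\le\sum_{t<L}k\log(1+\Sigma_t/k).$$
Since $\Sigma_t/N$ is bounded in $L^2$, this gives uniform integrability and shows that the top $\epsilon N$ singular values contribute at most $o_\epsilon(1)N$. The rest follows from (a).

(c) For $p\le2$, the sum of the $p$th powers of the singular values is at most $\sum_{i,j}|M_{ij}|^p$. Remove the $o(N)$ columns whose descendants up to layer $L$ do not form a tree. Each remaining nonzero entry is the weight of one path. The expected sum of $\prod|\xi_e|^p$ over all paths is $Nm(p)^L$. Hence $\int s^p\,d\nu_L\le m(p)^L$.

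(d) Submultiplicativity and (b) give $\Lambda_{L+L'}\le\Lambda_L+\Lambda_{L'}$ wherever $q_{L+L'}>0$. This extends to the endpoint by left continuity, and beyond it the left side is $-\infty$. Fekete's lemma gives the limit, and (c) gives the bound by $\alpha\lambda^*$. Concave functions that converge pointwise do so locally uniformly on $(0,\kappa)$. Near zero, use $\Lambda\le\Lambda_L/L\le\alpha\log m(1)+1/L$ and the concavity of $\Lambda$. ∎

#### 3. The largest growth rate

**Lemma 2.** *We have $\kappa>0$ and $\lambda(0)=\lambda^*$.*

*Proof:* By Jensen's inequality, $\lambda^*\ge\mathbb E\log|\xi|>-\infty$. Multiplying $\xi$ by $e^y$ adds $y$ to $\lambda^*$ and $\alpha y$ to $\Lambda(\alpha)$. By Lemma 1(d), it therefore suffices to show that $\lambda^*>0$ implies $\Lambda(\alpha)\ge0$ for some $\alpha>0$.

Suppose not. Then $\alpha\log q_L(\alpha)\le\Lambda_L(\alpha)\to-\infty$ for every $\alpha>0$, so $\nu_L\to\delta_0$. Choose truncation levels $D_L\to\infty$ so that the truncated laws $\nu_L'$ also tend to $\delta_0$. Then
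$$\pi_L:=\int\frac{s^2}{1+s^2}\,d\nu_L'\to0 .$$
We work with the truncated network on layers $0,\dots,L$ and put $\mathbf M=\mathbf M_{0,L}$.

*Step 1: a recursion.* This is the path version of the usual recursion for matchings [17]. On a finite tree, $\det(\mathbf 1+\mathbf M^\top\mathbf M)$ is the total weight $\sum\prod\xi_e^2$ of the families of independent paths from layer $0$ to layer $L$.

The *in-branch* of a node $w$ is its component after its outgoing links are deleted. Let $P_w$ be the weight of the families in this branch that have one extra path from layer $0$ to $w$, divided by the weight of the families avoiding $w$. Define $Q_w$ symmetrically from the *out-branch*. Then $P=1$ in layer $0$ and $Q=1$ in layer $L$. Splitting by the last or first link of the extra path gives
$$P_w=\sum_{u\to w}\frac{\xi_{uw}^2P_u}{1+P_uQ_u^{w}},\qquad Q_u=\sum_{u\to w}\frac{\xi_{uw}^2Q_w}{1+Q_wP_w^{u}}, \tag{3}$$
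where a superscript means that the term of the link $u\to w$ is omitted.

The families passing through a node $w$ of layer $t$ carry a share $P_wQ_w/(1+P_wQ_w)$ of the weight. Rescaling the state of $w$ and differentiating the log-determinant shows that this share equals
$$[\mathbf M_{0,t}(\mathbf 1+\mathbf M^\top\mathbf M)^{-1}\mathbf M^\top\mathbf M_{t,L}]_{ww}.$$
In any finite network, these entries sum over the layer to $\operatorname{tr}[\mathbf M^\top\mathbf M(\mathbf 1+\mathbf M^\top\mathbf M)^{-1}]$. Also $P_w=y^\top(\mathbf 1+\mathbf M'^\top\mathbf M')^{-1}y$. Here $\mathbf M'$ is the transfer matrix of the in-branch without $w$, and $y$ lists the weights of the paths from layer $0$ to $w$. A symmetric formula holds for $Q_w$.

For fixed $L$ all these matrices have bounded norm, so the inverses are uniform limits of polynomials. The quantities therefore pass to the limiting tree. There (3) holds, and for a root $w$ in any layer,
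$$\pi_L=\mathbb E\frac{P_wQ_w}{1+P_wQ_w}. \tag{4}$$
The snapshots are independent and invariant under relabeling, so $P_w$ and $Q_w$ are independent. For the same reason, given the component of the root between two layers, the in-branches attached in its first layer and the out-branches attached in its last layer are independent copies of those of a uniform node.

*Step 2: choice of a time scale.* Since $\lambda^*>0$, we have $c\min_{0\le x\le1}\mathbb E(\xi^2)^x>1$. Lyons and Pemantle [18] proved that under this condition a Galton–Watson tree of mean $c$, with conductances $\prod\xi_e^2$ along the paths from the root, is almost surely transient on survival. By the Nash-Williams criterion, the sum of $\prod\xi_e^2$ over the ancestors in generation $\ell$ then tends to infinity on survival.

Keep each term of this sum independently with probability $\delta=S_{\rm in}/2$. Any nonnegative sum keeps a share $\delta/2$ of its value with probability at least $\delta/2$. On survival there are arbitrarily many disjoint surviving subtrees. Hence we can fix $\ell$ so that the thinned sum exceeds $2$ with probability greater than $3S_{\rm in}/4$. After truncation this probability exceeds $2S_{\rm in}/3$ for large $L$.

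*Step 3: induction.* Let $L\to\infty$ through multiples of $\ell$. The estimates below are uniform in $t$. Suppose that $\mathbb P(P_u\ge1)\ge\delta$ in layer $t$, which is true for $t=0$. Let $w$ be a root in layer $t+\ell$.

There is a constant $p_0>0$ such that, with probability at least $p_0$, the node $w$ ends a chain of $\ell$ links, each isolated in its snapshot, with $\prod\xi_e^2\ge p_0$. If the chain starts at $u$, then $P_w\ge p_0P_u$. Equation (4) gives
$$\pi_L\ge p_0\delta\;\mathbb E\frac{p_0Q_w}{1+p_0Q_w}.$$
So $Q\to0$ in probability in layer $t+\ell$.

By (3), $Q_u\le\sum_{u\to w'}\xi_{uw'}^2Q_{w'}$. Hence $Q_u\to0$ in probability for all ancestors $u$ of $w$ back to layer $t$. Also $P_w\ge\sum_{u\to w}\xi_{uw}^2P_u/(1+P_uQ_u)$, and the right side increases with each $P_u$. Iterating $\ell$ times, $P_w$ is at least the sum of $\prod\xi_e^2$ over the ancestors $u$ in layer $t$ with $P_u\ge1$, minus an error that tends to zero in probability. By Step 2, $\mathbb P(P_w\ge1)\ge\delta$ for large $L$.

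The induction thus reaches layer $L$ and shows that $Q\to0$ there. But $Q=1$ in that layer, a contradiction. ∎

### B. A potential on the layered network

#### 1. Deleting links

Consider layers $1,\dots,T$, with $n=NT$ nodes. Let $\hat{\mathbf A}$ be the $n\times n$ matrix with the blocks $\mathbf A(t)$ below the diagonal. The entries of $(\mathbf 1-\hat{\mathbf A})^{-1}$ are the path sums. For node sets $I$ (sources) and $J$ (sinks) of equal size, define the *gain*
$$\Gamma(I,J)=\big|\det(\mathbf 1-\hat{\mathbf A})^{-1}[J,I]\big|=\big|\det(\mathbf 1-\hat{\mathbf A})[I^c,J^c]\big| .$$
The equality is Jacobi's identity. Let $\Gamma_Y$ be the gain after a set $Y$ of links is deleted. If $X$ is disjoint from $I\cup J$ and $Y$ is the set of links leaving $X$, then
$$\Gamma(I\cup X,J\cup X)=\Gamma_Y(I,J). \tag{5}$$
W.h.p. there are at most $2cn$ links, and $\sum_e\big|\log|\xi_e|\big|\le Cn$ for a constant $C$.

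**Lemma 3.** *For every $\epsilon>0$ there is a $K$ such that w.h.p., for all $I,J,Y$,*
$$\log\Gamma_Y(I,J)\le\log\Gamma(I,J)+\epsilon n+K(|I|+|Y|).$$
*This also holds, with the same $K$, for any fixed number of layers.*

*Proof:* We use fractional moments, as in localization theory [19]. The constant $C_0=1+\sup_{y}\mathbb E|y/(y+\xi)|^{1/4}$ is finite. Indeed, the ratio is at most $2$ when $|\xi|<|y|/2$. By Cauchy–Schwarz, the remaining event contributes at most
$$\big(\mathbb E|y+\xi|^{-1/2}\big)^{1/2}\big(|y|^{1/2}\,\mathbb P(|\xi|\ge|y|/2)\big)^{1/2},$$
which is bounded.

Condition on the unweighted network. The minor is affine in each weight. Restore the links of $Y$ one at a time and integrate over their weights in reverse order. This gives $\mathbb E(\Gamma_Y/\Gamma)^{1/4}\le C_0^{|Y|}$ whenever $\Gamma_Y$ is not identically zero. Summing over these triples,
$$\mathbb E\sum_{I,J,Y}\beta^{2|I|+|Y|}(\Gamma_Y/\Gamma)^{1/4}\le(1+\beta)^{2n}(1+C_0\beta)^{2cn}.$$
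By Markov's inequality the sum is w.h.p. at most $e^{(3+2cC_0)\beta n}$, and so is each term. Take $\beta$ small and $K=8\log(1/\beta)$. ∎

#### 2. An inequality for minors

Let $\mathcal I$ be the set of intervention points in layers $1,\dots,T-1$, and let $\mathcal O$ be layer $T$. The other nodes are *internal*. Fix $\theta\in\mathbb R$. A *potential* is a real function $\phi$ on the nodes with $\phi=0$ on $\mathcal I$ and $\phi=\theta N$ on $\mathcal O$. We write $\phi(I)=\sum_{w\in I}\phi_w$. A pair $(I,J)$ is *admissible* if $|I|=|J|$ and $I\cap\mathcal O=J\cap\mathcal I=\emptyset$. For $0<\eta<1$ put
$$Z_\eta(\phi)=\sum_{(I,J)\ \rm admissible}\eta^{|I\setminus\mathcal I|+|J\setminus\mathcal O|}\,e^{2\phi(I)-2\phi(J)}\,\Gamma(I,J)^2 .$$
In this sum, paths may begin and end at internal nodes. The next lemma shows that, for a suitable potential, this is worth little more than the freedom to delete nodes.

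**Lemma 4.** *With $X$ running over the sets of internal nodes,*
$$\inf_\phi Z_\eta(\phi)\le(1+\eta)^n\sum_X\eta^{|X|}\sum_{\substack{I\subseteq\mathcal I,\ J\subseteq\mathcal O\\|I|=|J|}}e^{-2\theta N|J|}\,\Gamma(I\cup X,J\cup X)^2 .$$

*Proof:* The induction is modeled on the capacity method of Gurvits [20] and of Anari and Oveis Gharan [21]. A real polynomial is *stable* if it is zero or has no root with all variables in the open upper half-plane. We use three known facts [22].

- The polynomial $\det(\sum z_i\mathbf B_i)$ is stable if the $\mathbf B_i$ are positive semidefinite.
- Stability is preserved by setting a variable to a real value, and by taking a derivative in a direction with nonnegative coordinates.
- If $Ay+Bxy+C+Dx$ is stable, then $BC\le AD$.

By the Cauchy–Binet formula,
$$\det\big(\operatorname{diag}(x)+(\mathbf 1-\hat{\mathbf A})\operatorname{diag}(y)(\mathbf 1-\hat{\mathbf A})^\top\big)=\sum_{|I|=|J|}\Gamma(I,J)^2\prod_{w\in I}x_w\prod_{w\notin J}y_w ,$$
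and this polynomial is stable. For $w\in\mathcal I$, differentiate in $y_w$ and set $x_w=1$. For $w\in\mathcal O$, set $x_w=0$ and $y_w=e^{2\theta N}$, and divide by $y_w$.

At an internal node $w$, write the polynomial as $Ay_w+Bx_wy_w+C+Dx_w$. The four terms correspond to $w$ lying in neither set, in $I$ only, in $J$ only, and in both. Two operations preserve stability and nonnegativity of the coefficients:

- *Evaluation* sets $x_w=\eta e^{2\phi_w}$ and $y_w=e^{2\phi_w}/\eta$, and divides by $y_w$. It gives $A+\eta e^{2\phi_w}B+\eta e^{-2\phi_w}C+\eta^2D$.
- *Elimination* applies $\partial_{y_w}+\eta\partial_{x_w}$ at $x_w=y_w=0$. It gives $A+\eta D$.

Evaluating all internal nodes gives $Z_\eta(\phi)$. Eliminating all of them gives the double sum in the lemma.

Suppose that every internal node except $w$ has been evaluated or eliminated. Then $A,B,C,D$ are nonnegative numbers with $BC\le AD$. The infimum of the evaluation over $\phi_w$ is
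$$A+2\eta\sqrt{BC}+\eta^2D\le A+\eta(A+D)+\eta^2D=(1+\eta)(A+\eta D).$$
Replacing evaluations by eliminations one node at a time proves the lemma. ∎

#### 3. Existence of the potential

Define
$$F(\theta)=\tfrac12\log\det\big(\mathbf 1+e^{-2\theta N}\mathbf C\mathbf C^\top\big)=\max_k\big(\log\operatorname{vol}_k\mathbf C-\theta Nk\big)+O(N). \tag{6}$$

**Lemma 5.** *For every $\epsilon>0$ there is a $K$ such that w.h.p. some potential $\phi$ satisfies*
$$\log\Gamma_Y(I,J)+\phi(I)-\phi(J)\le F(\theta)+\epsilon n+K(|I|+|Y|) \tag{7}$$
*for all admissible $(I,J)$ and all $Y$.*

*Proof:* Apply (5) and Lemma 3, with error $\epsilon/4$ and constant $K_1$, to the right side of Lemma 4. The sum of the terms with $X=\emptyset$ is at most $e^{2F}$ by Cauchy–Binet, and $|I|\le N$ in every term. If $d(w)$ denotes the out-degree, we get
$$\inf_\phi Z_\eta(\phi)\le e^{2F+\epsilon n/2+2K_1N}(1+\eta)^n\prod_w\big(1+\eta e^{2K_1d(w)}\big).$$
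The logarithm of the product is at most $n\eta e^{2K_1D}+2K_1\sum_{d(w)>D}d(w)$. Using sparsity, choose $D$ large and then $\eta$ small. Then w.h.p. some $\phi$ has $Z_\eta(\phi)\le e^{2F+\epsilon n}$. Each term of $Z_\eta(\phi)$ obeys this bound. A second use of Lemma 3 gives (7) with $K=K_1+\log(1/\eta)$. ∎

### C. Connectivity in the supercritical phase

Given $r$, let $H_t^+$ and $H_t^-$ be the sets of nodes of layer $t$ that start, respectively end, a path of $r$ links. Put $H_t=H_t^+\cap H_t^-$. W.e.p. $|H_t^+|\ge SN/2$ and $|H_t|\ge SS_{\rm in}N/2$. Below we always take $0<\delta<SS_{\rm in}/8$.

#### 1. Joining large sets

**Lemma 6.** *For every $\delta$ there are $r$, $\ell$ and $\delta'>0$ such that w.e.p. any sets $U\subseteq H_0^+$ and $U'\subseteq H_\ell^-$ of size at least $\delta N$ are joined by at least $\delta'N$ independent paths.*

*Proof:* Put $\rho=S_{\rm in}-\delta/4$. There is an $\epsilon_0>0$ such that any given $j\le\rho N$ nodes have at least $(1+2\epsilon_0)j$ out-neighbors with probability at least $1-2e^{-\epsilon_0j}$.

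To see this, note that their parameters $a_i$ sum to at least $(1-\epsilon_1)j$ except with probability $e^{-\Omega(j)}$, by Hoeffding's inequality for a truncated list. Given this, the number of out-neighbors is a sum of independent indicators with mean at least $\sum_i(1-e^{-c(1-\epsilon_1)jb_i/N})$. This expression is concave in $j$. For small $\epsilon_1$ it exceeds $(1+\epsilon_1)j$ at $j=\rho N$, because $1-\mathbb Ee^{-cb\rho}>\rho$. It therefore does so for all smaller $j$, and Chernoff's bound applies.

Choose constants in the following order.

- Take an integer $D$ with $\epsilon_0D\ge2+\log(4/\delta)$.
- Take $r$ so that generation $r$ of the descendant tree has between $1$ and $D-1$ members with probability below $\delta/4$, and the ancestor tree survives $r$ generations with probability below $S_{\rm in}+\delta/4$.
- Take $R$ so that the undirected ball of radius $2r$ in the limiting tree has more than $R$ nodes with probability below $\delta/4$.
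- Take $0<\beta<\min(\delta/(8R),\rho/D)$ and $\ell>r$ with $(1+\epsilon_0)^{\ell-r}D\beta>1$. Put $j=\lceil\beta N\rceil$.

Let $X$ be a set of fewer than $\delta'N$ nodes in layers $0,\dots,\ell$. Say that a $j$-tuple of nodes of layer $0$ *stalls* if the paths from it that avoid $X$ reach at least $Dj$ nodes of layer $r$, but fewer than $\lfloor\rho N\rfloor$ nodes of layer $\ell$.

Take $\delta'\le\epsilon_0D\beta$. A reached set of size $j'\ge Dj$ is followed by one of size at least $(1+\epsilon_0)\min(j',\lfloor\rho N\rfloor)$, except with probability $2e^{-\epsilon_0Dj}$. So a given tuple stalls with probability at most $2\ell e^{-2j}(\delta/4)^j$. For small $\delta'$ there are at most $e^j$ sets $X$. By Markov's inequality, w.e.p. every $X$ has fewer than $(\delta N/4)^j$ stalling tuples.

Now suppose that some $X$ separates $U$ from $U'$. W.e.p. at least $\delta N/2$ nodes of $U$ have at least $D$ descendants in layer $r$ and at most $R$ nodes within distance $2r$. At most $R|X|$ of these nodes are within distance $r$ of $X$. From the others, choose $j$ nodes at mutual distances above $2r$. If $R\delta'<\delta/8$, there are at least $\delta N/4$ choices at each step.

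Each such tuple reaches at least $Dj$ nodes of layer $r$. In layer $\ell$ it reaches only nodes of $H_\ell^-\setminus U'$, of which there are w.e.p. at most $(S_{\rm in}-3\delta/4)N$. So all these tuples stall, a contradiction. Menger's theorem completes the proof. ∎

#### 2. Paths from the input

Put $h=\lceil N^{1/4}\rceil$.

**Lemma 7.** *Fix $0<\gamma<S$. Let $\delta$ be small enough, and take $r$ from Lemma 6. Then w.h.p., for every $h\le t\le T$ and every $U'\subseteq H_t^-$ of size at least $\delta N$, at least $(S-\gamma)h$ independent paths join intervention points of layers $(t-h,t]$ to $U'$.*

*Proof:* Put $t'=t-\ell$ and fix a small $\beta>0$. From the intervention points in layers $(t-h,t'-\log^2N]$, grow disjoint trees of descendants up to layer $t'$, one tree after another. Use only nodes that are not intervention points and have not been used before. Keep at most $\lfloor\beta N/h\rfloor$ nodes per layer in each tree.

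At most $\beta N+1$ nodes of a layer are ever unavailable. Condition on the shuffles of $(b_i)$ and on the exploration so far. By uniform integrability, the number of available out-neighbors of the next node is within total variation distance $o_\beta(1)+o(1)$ of the mixed Poisson law of parameter $ca$. For small $\beta=\beta(\gamma)$ it therefore dominates a fixed bounded offspring law with survival probability above $S-\gamma/4$.

On survival, this branching process grows exponentially and w.h.p. reaches the cap within $\log^2N$ steps. It then falls below the cap in a given step with probability $e^{-\Omega(N/h)}$. Hence, with probability $1-e^{-\Omega(h)}$, at least $(S-\gamma/2)h$ trees have $\lfloor\beta N/h\rfloor$ leaves in layer $t'$.

The set $H_{t'}^+$ is independent of these trees and uniform given its size. So, with probability $1-e^{-\Omega(h)}$, it contains a share at least $S/4$ of the leaves of each of them. These bounds allow a union over $t$.

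A set $X$ of fewer than $(S-\gamma)h$ nodes misses at least $\gamma h/2$ of these trees. Their leaves include at least $\gamma S\beta N/10$ nodes of $H_{t'}^+$. If $\delta\le\gamma S\beta/10$, Lemma 6 joins these leaves to $U'$ by $\delta'N>|X|$ independent paths, one of which avoids $X$. Thus $X$ does not separate the intervention points from $U'$, and Menger's theorem applies. ∎

#### 3. Large minors in a time interval

Let $\boldsymbol\Pi_t$ be the coordinate projection onto $H_t$.

**Lemma 8.** *Fix $\alpha<\kappa$ and $\epsilon>0$. For all small $\delta$, every $r$, and all $L$ large enough in terms of these, the following holds w.e.p. If $L\le L'\le3L$, $k\le\alpha N$, and $\mathbf M'$ differs from $\boldsymbol\Pi_{L'}\mathbf M_{0,L'}\boldsymbol\Pi_0$ by rank at most $3\delta N$, then $\mathbf M'$ has a $k\times k$ minor of modulus at least $\exp[NL'(\Lambda(k/N)-\epsilon)]$.*

*Proof:* Every path from layer $-r$ to layer $L'+r$ passes through $H_0$ and $H_{L'}$, so
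$$\mathbf M_{-r,L'+r}=\mathbf M_{L',L'+r}\,(\boldsymbol\Pi_{L'}\mathbf M_{0,L'}\boldsymbol\Pi_0)\,\mathbf M_{-r,0}.$$
By Lemma 1(a), each outer factor is w.e.p. within rank $\delta N$ of a matrix of norm at most $R=R(\delta,r)\ge1$. Take $\alpha+8\delta<\kappa$. Interlacing and Lemma 1(a) give, for $i\le k$,
$$\sigma_i(\mathbf M')\ge R^{-2}\sigma_{i+\lceil5\delta N\rceil}(\mathbf M_{-r,L'+r})\ge\tfrac12R^{-2}q_{L'+2r}(i/N+6\delta).$$
Some $k\times k$ minor has modulus at least $2^{-N}\operatorname{vol}_k\mathbf M'$. The logarithm of this modulus is at least
$$N\big[\Lambda_{L'+2r}(k/N+7\delta)-\Lambda_{L'+2r}(7\delta)-\log(4R^2)\big].$$
The claim follows from the uniform convergence and the continuity in Lemma 1(d). ∎

### D. Proofs of the theorems

#### 1. Upper bound

For $\alpha<n_{\rm C}$, equation (1) is equivalent to
$$\Phi(\alpha)=\frac1S\int_0^\alpha\Lambda(z)\,dz+\Big(\tau-\frac\alpha S\Big)\max_{[0,\alpha]}\Lambda=\int_0^\tau\Lambda(\chi(s))\,ds. \tag{8}$$
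Here the *schedule* $\chi$ rises from $0$ with slope $S$ to a maximizer of $\Lambda$ on $[0,\alpha]$, stays there for a time $\tau-\alpha/S$, and then rises with slope $S$ to $\alpha$. By concavity, $\chi(s)$ maximizes $\Lambda$ on the interval
$$\big[(\alpha-S(\tau-s))^+,\ \min(\alpha,Ss)\big]. \tag{9}$$

We claim that for every $\alpha'<n_{\rm C}$, w.h.p.,
$$\log\operatorname{vol}_k\mathbf C\le N^2\big(\Phi(k/N)+o(1)\big)\quad\text{for all }k\le\alpha'N\text{ and all signs of the weights}. \tag{10}$$

For fixed $r$, the events $(v,s)\in H_s^+$ form a stationary $r$-dependent sequence. Their probability tends to $S$ as $N\to\infty$ and then $r\to\infty$. Apply Chebyshev's inequality on a fine grid of time intervals. W.h.p., every interval $(s,t]$ contains at most $S(t-s)+o(N)$ intervention points that have a path to layer $T$.

By Cauchy–Binet, $\operatorname{vol}_k\mathbf C$ is at most $2^{T/2}$ times the largest volume spanned by $k$ columns. Fix $k$ nonzero columns, and let $k(t)$ be the number of them with index at most $t$. By the preceding paragraph, $k(t)/N$ lies within $o(1)$ of the interval (9) with $s=t/N$ and $\alpha=k/N$.

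Cut time into intervals $[t,t+L]$, counting back from $T$. Over one interval, the volume spanned by the signals already present is multiplied by at most $\operatorname{vol}_{k(t)}\mathbf M_{t,t+L}$. Each new signal contributes a further factor of at most $N^{3L}$, since w.h.p. $\Sigma_t\le N^3$ for all $t$. By Lemma 1(b) and Markov's inequality, the logarithm of the final volume is at most
$$N\sum_t\Lambda_L(k(t)/N)+o(N^2),$$
where $t$ runs over the left endpoints. This holds uniformly in the columns and the signs. Lemma 1(d) and equation (8) give (10) as $L\to\infty$.

We next show that for every $\epsilon>0$, w.h.p.,
$$W_k=0\quad\text{for all }k>(n_{\rm C}+\epsilon)N. \tag{11}$$
The bound by $S\tau$ follows from the count of intervention points. For the bound by $\kappa$, let $\kappa<\alpha\le1$, and suppose that $\lceil\alpha N\rceil$ independent paths cross the last $L$ snapshots. Apply Lemma 3 to these layers, with $Y$ the set of all other links. It shows that $\mathbf M_{T-L,T}$ has a minor of that order with modulus at least $e^{-CNL}$, where $C$ does not depend on $L$. Since $\Lambda_L(\alpha)/L\to-\infty$, Lemma 1(b) excludes this for large $L$. Only $L$ intervention points lie after layer $T-L$, so (11) follows. By Lindström's lemma, the same bound holds for the rank of $\mathbf C$.

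#### 2. Lower bound

We prove that for fixed $\theta$ and $0<\alpha<n_{\rm C}$, w.h.p.,
$$F(\theta)\ge N^2\big(\Phi(\alpha)-\theta\alpha-o(1)\big). \tag{12}$$
We may assume that $F(\theta)\le(|\Phi(\alpha)|+|\theta|)N^2$, since otherwise there is nothing to prove.

Fix $\epsilon>0$. Choose $\gamma$ so small that the schedule $\chi$ with $S-2\gamma$ in place of $S$ exists and satisfies $\int_0^\tau\Lambda(\chi)\ge\Phi(\alpha)-\epsilon$. Take $K$ and $\phi$ from Lemma 5. Take $\delta$ small enough for Lemmas 7 and 8, and take $r,\ell,\delta'$ from Lemma 6. The length $L\ge\ell$ is chosen last.

*Step 1: the potential cannot fall quickly.* Among the nodes of $H_t\setminus\mathcal I$, call the $\lceil\delta N\rceil$ of smallest potential *low*, and the $\lceil\delta N\rceil$ of largest potential *high*. Let $\underline\phi_t$ be the largest potential of a low node, and $\overline\phi_t$ the smallest potential of a high node. For $1\le t\le T-\ell$ put
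$$\Delta_t=(\overline\phi_t-\underline\phi_{t+\ell})^+ .$$

Fix a residue class modulo $\ell+1$. For each $t$ in it with $\Delta_t>0$, Lemma 6 joins the high nodes of layer $t$ to the low nodes of layer $t+\ell$ by at least $\delta'N$ independent paths. Apply (7) to the endpoints of all these paths, with $Y$ the set of all other links. The gain is the product of the absolute weights on the paths, so it is at least $e^{-Cn}$. Moreover, $\phi(I)-\phi(J)\ge\delta'N\sum\Delta_t$. Summing over the residue classes gives
$$\sum_t\Delta_t\le C_1T, \tag{13}$$
where $C_1$ does not depend on $L$.

*Step 2: time blocks.* By (13), some residue class modulo $L+\ell$ has $\sum\Delta_t\le C_1T/L$. Let $t_1<\dots<t_{B-1}$ be its members in $(L,T-L-\ell]$. Put $t_B=T$, $s_1=1$ and $s_{j+1}=t_j+\ell$. The blocks $[s_j,t_j]$ have lengths between $L$ and $3L$.

Mark some of the times $s_j$ so that the first mark, and the distances between consecutive marks, lie in $[h,h+4L]$. Continue as long as possible. Set $k_1=0$. Set $k_j=\lfloor N\chi(s_j/N)\rfloor$ if $s_j$ is marked, and $k_j=k_{j-1}$ otherwise. Then $0\le k_j-k_{j-1}\le(S-\gamma)h$, and $k_j/N=\chi(s_j/N)+o(1)$ uniformly in $j$.

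*Step 3: sources and sinks.* For each marked $s_j$, Lemma 7 gives $k_j-k_{j-1}$ independent paths from intervention points of layers $(s_j-h,s_j]$ to low nodes of layer $s_j$. These time windows are disjoint, so together these *input paths* use at most $h$ nodes per layer.

Let $Y$ be the set of links that touch an input path without belonging to one. By sparsity, $|Y|=o(n)$. W.h.p. all weights have modulus at least $N^{-3}$, so the product of the absolute weights on the input paths is at least $e^{-o(n)}$.

In block $j$, take the transfer matrix with the nodes of the input paths removed. Keep only the columns in $H_{s_j}\setminus\mathcal I$ that are not low and the rows in $H_{t_j}\setminus\mathcal I$ that are not high, and set the others to zero. The result differs from $\boldsymbol\Pi_{t_j}\mathbf M_{s_j,t_j}\boldsymbol\Pi_{s_j}$ by rank at most $2\delta N+O(Lh)$. Lemma 8 provides a large minor of order $k_j$, with column set $I_j$ and row set $J_j$. We have $\phi\ge\underline\phi_{s_j}$ on $I_j$ and $\phi\le\overline\phi_{t_j}$ on $J_j$.

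Let $I$ consist of all the $I_j$ and the starting points of the input paths. Let $J$ consist of all the $J_j$ and the endpoints of the input paths. This pair is admissible, and $|I|\le n/L+N$.

*Step 4: evaluation.* After $Y$ is deleted, the input paths are isolated. A source in one block cannot reach a sink in an earlier block. The matrix of path sums from $I$ to $J$ is therefore block triangular, and
$$\log\Gamma_Y(I,J)\ge N\sum_j(t_j-s_j)\big(\Lambda(k_j/N)-\epsilon\big)-o(n).$$
Since $\phi=0$ on $\mathcal I$ and $\overline\phi_T=\theta N$, the potentials telescope:
$$\begin{aligned}\phi(I)-\phi(J)&\ge\sum_jk_j(\underline\phi_{s_j}-\overline\phi_{t_j})-\sum_{j\ge2}(k_j-k_{j-1})\underline\phi_{s_j}\\&=\sum_{j<B}k_j(\underline\phi_{t_j+\ell}-\overline\phi_{t_j})-k_B\theta N\\&\ge-C_1n/L-\theta\alpha N^2-o(n).\end{aligned}$$
The gaps between blocks take up a share at most $\ell/L$ of the time. Inserting both bounds into (7) gives
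$$F(\theta)/N^2\ge\Phi(\alpha)-\theta\alpha-(1+2\tau)\epsilon-C_2/L-o(1),$$
with $C_2$ independent of $L$. Letting $L\to\infty$ and then $\epsilon\to0$ proves (12).

#### 3. The energy spectrum

*Proof of Theorem 1:* Fix $\alpha<\alpha'<n_{\rm C}$, and put $\theta_N=N^{-1}\log\sigma_k$. By (10), w.h.p. $\log\operatorname{vol}_j\mathbf C\le CN^2$ for all $j\le k$. In particular, $\theta_N\le C/\alpha$.

If $\theta_N\le-\Theta$ for some $\Theta>0$, then (6) gives $F(-\Theta)/N^2\le C+\Theta\alpha+o(1)$. For a large fixed $\Theta$ this contradicts (12) at $\alpha'$. So w.h.p. $\theta_N$ lies in a fixed bounded interval.

The function $F/N^2$ is $1$-Lipschitz in $\theta$. Hence (12) holds uniformly on bounded intervals, and in particular at $\theta_N$. There the maximum in (6) is attained at $k$. It follows that $\log\operatorname{vol}_k\mathbf C\ge N^2(\Phi(\alpha)-o(1))$.

Together with (10) and (11), this proves (a) and the first limit in (b). The function $k\mapsto\log\operatorname{vol}_k\mathbf C$ is concave, so its rescaled slopes converge wherever $\Phi$ is differentiable. This gives the second limit.

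For (c), let $e_k$ be the sum of the squared $k\times k$ minors of $\mathbf C$. It lies between $(\operatorname{vol}_k\mathbf C)^2$ and $2^N(\operatorname{vol}_k\mathbf C)^2$. Multiply the weights by independent uniform signs. Distinct families of independent paths with the same endpoints have distinct link sets, so Lindström's lemma gives
$$W_k=\mathbb E_{\rm signs}\,e_k. \tag{14}$$
Since (10) holds for all signs, $\log W_k\le2N^2(\Phi(\alpha)+o(1))$. The randomly signed weights satisfy assumption 3 and have the same function $\Phi$. For them, $e_k\le NW_k$ w.h.p. by Markov's inequality, so (b) gives the matching lower bound. ∎

#### 4. The energy transition

*Proof of Theorem 2:* On $(0,n_{\rm C})$ we have $g>0$ below $\alpha_>$ and $g<0$ above $\alpha_\ge$. So Theorem 1 gives (a), and Lemma 2 gives (b).

(c) Choose $p\in(0,2]$ with $m=m(p)<1$. Given the absolute weights, the signs are uniform. By Jensen's inequality, the conditional $p$th absolute moment of a path sum is then at most
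$$\Big(\sum\prod\xi_e^2\Big)^{p/2}\le\sum\prod|\xi_e|^p .$$
Remove the last $d$ columns of $\mathbf C$. For the remaining matrix, the expected sum of the $p$th powers of the singular values is at most $m^d/(1-m)$. Hence
$$\mathbb EN_{\mathcal E}\le d+\mathcal E^{p/2}m^d/(1-m).$$
Take $d$ to be a large multiple of $1+\log\mathcal E$.

(d) We confine paths to a strip, as in the theory of fronts with a cutoff and of killed branching random walks [23]. Let $p$ be the minimizer, so that $m=m(p)=c/c^*$. Under the law tilted by $|\xi|^p$, the variable $\log|\xi|$ has mean zero and finite positive variance. Apply the central limit theorem to stretches of about $y^2$ steps. For large $y$, the corresponding walk stays in an interval of length $3y$ for $L$ steps with probability at most $2e^{-c_1L/y^2}$. Put $L=\lceil4y^3/c_1\rceil$.

Call a node of layers $0,\dots,L$ *heavy* if some path from layer $0$ to it, or from it to layer $L$, has absolute weight above $e^y$. The expected number of heavy nodes is at most $2(L+1)Nm^Le^{-py}$. Removing them perturbs $\mathbf M_{0,L}$ by rank at most their number.

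Consider a remaining path from layer $0$ to layer $L$. Either its absolute weight is below $e^{-y}$, or all its initial segments have absolute weights in $[e^{-2y},e^y]$. The expected sum of the squared weights of the remaining paths is therefore at most
$$Nm^L\big(e^{-(2-p)y}+2e^{2y-c_1L/y^2}\big)\le3Nm^Le^{-(2-p)y}.$$
After we remove $o(N)$ columns as in Lemma 1(c), this sum bounds the squared Frobenius norm of the remaining matrix. With $c_2=\min(p,2-p)$, we obtain
$$\nu_L\big((1/e,\infty)\big)\le(2L+2+3e^2)\,m^Le^{-c_2y}.$$

Set $y=c_3/\sqrt{\log m}$, with the constant $c_3$ so small that $m^L\le e^{c_2y/4}$. For $c$ close to $c^*$, the right side is at most $\rho=e^{-c_2y/2}$. By Lemma 1(c),
$$\Lambda_L(\sqrt\rho)\le\frac1p\int_0^\rho\log\frac{m^L}z\,dz-(\sqrt\rho-\rho)=O(y\rho)-\sqrt\rho<0 .$$
Since $\Lambda\le\Lambda_L/L$ and $\Lambda\ge0$ on $[0,\alpha_\ge)$, we get $\alpha_\ge\le\sqrt\rho$. Finally, $\log m\le c-c^*$. ∎

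#### 5. The effect of hubs

*Proof of Theorem 3:* Build a nonnegative matrix $\mathbf B$ indexed by the nodes of layers $1,\dots,T$. Start from the identity. Add $\xi_e^2$ for each link $e$, and add $e^{-2\theta N}$ for a return link from each node of layer $T$ to each intervention point. Every nontrivial cycle uses return links, so
$$Z:=\operatorname{per}\mathbf B=\sum_kk!\,e^{-2\theta Nk}W_k\ge1 .$$

We first show that
$$\frac{\mathbb E\log Z}{2N^2}\to\sup_{0\le\alpha<n_{\rm C}}\big(\Phi(\alpha)-\theta\alpha\big). \tag{15}$$
The factors $k!\le N!$ are negligible, and Theorem 1 gives the lower bound in probability. For the upper bound, (10) and (14) cover $k\le k'=\lfloor\alpha'N\rfloor$, and (11) covers $k>(n_{\rm C}+\epsilon)N$. In between, use $\log\operatorname{vol}_k\mathbf C\le(k/k')\log\operatorname{vol}_{k'}\mathbf C$ for each choice of signs, and let $\alpha'\to n_{\rm C}$ and $\epsilon\to0$. The expectation also converges, because $0\le\log Z\le CN^2+\sum_e\xi_e^2$ gives uniform integrability.

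Next we prove an exchange inequality. Take two nodes $1,2$ of one layer, and two links $e,e'$ with heads $w,w'$ in the next layer. Let $Z_{ij}$ be the value of $Z$ when $e$ has tail $i$ and $e'$ has tail $j$. We claim that
$$Z_{11}Z_{22}\le Z_{12}Z_{21}. \tag{16}$$

Let $Z_0\ge1$ be the permanent without the two links. Expanding it gives
$$Z_{ij}/Z_0=1+p_i+p'_j+\mathbb 1_{i\ne j}\,p_{12}.$$
Here $Z_0p_i$ is $\xi_e^2$ times the subpermanent without row $w$ and column $i$, and $p_j'$ is defined likewise from $e'$. The quantity $Z_0p_{12}$ is $\xi_e^2\xi_{e'}^2$ times the subpermanent without both rows and both columns, and it is zero if $w=w'$. We have
$$|p_1p_2'-p_2p_1'|\le p_{12}. \tag{17}$$

This is trivial for $w=w'$. Otherwise it follows from a standard switching argument [17, 24]. Superpose a matching that misses $\{w,1\}$ and one that misses $\{w',2\}$. The alternating path from column $1$ ends at row $w$ or at column $2$. Exchange the two matchings along it. In the first case we get a perfect matching and one that misses all four. In the second we get matchings that miss $\{w,2\}$ and $\{w',1\}$. This map is injective and preserves weights, so $p_1p_2'\le p_{12}+p_2p_1'$. Symmetry gives (17).

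Therefore
$$\frac{Z_{12}Z_{21}-Z_{11}Z_{22}}{Z_0^2}\ge2p_{12}+p_1p_1'+p_2p_2'-p_1p_2'-p_2p_1'\ge2p_{12}-\Big(\sqrt{p_1p_2'}-\sqrt{p_2p_1'}\Big)^2\ge0,$$
which proves (16).

Now vary two entries $a_1,a_2$ of the list used in one snapshot, keeping their sum fixed. Condition on everything except which of the two corresponding nodes is the tail of each of their links. These choices are independent, and each picks the first node with probability $z=a_1/(a_1+a_2)$. The second derivative in $z$ of the conditional mean of $\log Z$ is
$$\sum_{e\ne e'}\mathbb E\log\frac{Z_{11}Z_{22}}{Z_{12}Z_{21}}\le0 .$$
Because of the shuffle, $\mathbb E\log Z$ is also symmetric under $z\mapsto1-z$. Moving two entries closer together therefore cannot decrease it. Thus $\mathbb E\log Z$ is Schur-concave in the list $(a_i)$ of each snapshot and, by transposition, in the list $(b_i)$.

The limit (15) depends on the lists only through their limiting laws. So we may take as entries the averages of the quantile functions over the intervals $((i-1)/N,i/N]$. Domination in the convex order then implies majorization of the lists, and hence $\mathbb E\log\tilde Z\le\mathbb E\log Z$. The right sides of (15) are thus ordered for every $\theta$. Letting $\theta\to-\infty$ gives $\tilde n_{\rm C}\le n_{\rm C}$. Inverting the Legendre transforms of the concave functions $\tilde\Phi$ and $\Phi$ gives $\tilde\Phi\le\Phi$. ∎
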